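# Order-Blind Watermarks for Speculative Sampling via Dormant Poisson Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Keyed Poisson processes give a speculative sampler that is exact, drafter invariant and watermarked. The processes are indexed by the context, so the detector fails once the words are rearranged. We ask how much watermark such a sampler can leave in the unordered words, and how many rejected drafts this costs. Let $K$ be the number of distinct tokens in the text, and let $M$ be the total probability that the model gave to tokens that never appear. When $M/\sqrt K\to\mu$, we prove that the minimax power of order-blind detection at level $\alpha$, over all unbiased online samplers and all detectors, is exactly $\Phi(\mu-z_\alpha)$. If rejections are limited to $C$ times the total variation between drafter and target, the optimal power falls short of this value by $\Theta(C^{-2})$. Both results are attained by one family of samplers, which ignore a token's Poisson points until its accumulated probability reaches a secret level.

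## 1 Introduction

Speculative sampling accelerates a large language model by verifying the proposals of a small one (Leviathan et al., 2023). Watermarking makes the output recognizable to whoever holds a key (Aaronson, 2023). Liu, Wan, Gao and Gündüz (2026) obtain both from one object: drafter and target share a keyed Poisson process, the drafter proposes its first few points, and the target emits its own first point.

Their exactness theorem uses an independent process for every prefix. The detector therefore needs the prompt, and one edit changes every later process. Hashing only a short window limits the damage, but the detector still needs the local word order.

This raises a question. **Does the watermark need the context at all?** More precisely, how strong a watermark can an exact, drafter-invariant sampler leave in the bag of words, and what does it cost in acceptance?

We show that the context is not needed, and we determine the optimal strength and the order of its cost. Our contributions are three-fold.

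- **An order-blind watermark.** The *dormant race* has a parameter $\theta\in[0,1)$ and samples every autoregressive model exactly. Its detector sees only the set of tokens. Its $z$-score is asymptotically normal with mean $\mu/\sigma_\theta$, where $\sigma_\theta^2=1+\theta^2/(1-\theta)$.
- **Efficient speculation.** For every target and drafter, its expected number of rejections is at most $(3-2\theta)/\theta$ times that of the single-draft scheme of Liu et al. with unlimited lookahead.
- **A matching converse.** No unbiased online sampler, with any key and any order-blind detector, has better worst-case power than the case $\theta=0$. No sampler that can be speculated efficiently attains that power, and the dormant race loses the least possible, up to a constant factor.

## 2 Related Works

**Speculative sampling and coupling.** Drafter invariance is due to Daliri et al. (2025). The scheme of Liu et al. (2026) rests on the Poisson functional representation (Li and El Gamal, 2018) and the Poisson matching lemma (Li and Anantharam, 2021). Hu and Huang (2024) and He et al. (2026) trade acceptance against watermark strength at a single token. The trade-off here has a different cause: a key that is reused across positions.

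**Robust watermarking.** The Unigram watermark (Zhao et al., 2024) is order-blind but changes the output distribution. The unbiased scheme of Kuditipudi et al. (2023) aligns the text with a key sequence. Golowich and Moitra (2024) treat tokens as indices into a pseudorandom code. They achieve undetectability over many responses, which we do not, but they need entropy proportional to the logarithm of the vocabulary size per token. Li et al. (2025) and Lattimore (2026) study optimal detection when each token can be matched to the randomness that produced it.

**Persistent clocks.** Carrying unfinished exponential clocks from one step to the next is the next reaction method (Anderson, 2007), and also underlies soft local times (Popov and Teixeira, 2015). ClockMark (Qiu et al., 2026) uses this device to remain unbiased with one-token contexts; see also the memoryless races of Sander et al. (2026). Our sampler at $\theta=0$ is essentially that rule with an empty context, and we claim neither it nor its exactness. To our knowledge, the samplers with $\theta>0$, the power formula, the rejection bound and the converse are new. The decomposition of the exponential law that we use is from Gaver and Lewis (1980).

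**Notations.** The vocabulary $\mathcal V$ is finite and the text is $Y_{1:n}$. The target and draft distributions after $Y_{<t}$ are $P_t$ and $Q_t$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $0<\alpha<1$. Keyed randomness is treated as truly random, and logarithms are natural.

## 3 Speculative Sampling and Order-Blind Detection

**Definition 3.1.** An *online sampler* consists of a random key $\mathsf k$ and maps $Y_t=f_t(\mathsf k,P_1,\dots,P_t)$. These may depend on $\mathcal V$ and $n$, but not on the model. The sampler is *unbiased* if, for every model, $Y_{1:n}$ has the model's law.

The output of such a sampler does not involve the drafter, so it is drafter invariant. Speculation only changes how quickly it is computed.

In each call, the drafter proposes $B$ continuations of length $L$. It may use the key, the draft model, and the tokens and target distributions of the verified prefix. The target emits its tokens while they follow some proposal, and then emits one more. The call ends in a *rejection* unless an entire proposal was followed. With $R$ rejections, there are at most $R+\lceil n/(L+1)\rceil$ calls.

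**Definition 3.2.** A sampler has *overhead* $C\ge1$ with $B$ drafts if some drafting rule, with proposals running to the end of the text, satisfies
$$\mathbf E R\le C\,\mathbf E\sum_t\|P_t-Q_t\|_{\rm TV}$$
for all target and draft models.

Put $r_y=P(y)/Q(y)$ and $a_y=\sum_v(r_yQ(v)-P(v))_+$, with $a_y=\infty$ if $Q(y)=0$. The single-draft scheme of Liu et al. rejects a token with probability
$$\rho(P,Q)=\sum_yP(y)\frac{a_y}{1+a_y}\le2\|P-Q\|_{\rm TV}\tag{1}$$
(see Daliri et al., 2025). Its overhead is therefore $2$.

An *order-blind detector* of level $\alpha$ is a function of the key and the multiset of tokens that flags each fixed text with probability at most $\alpha$. Its *power* is the probability that it flags the sampler's output. Define
$$S=\{Y_1,\dots,Y_n\},\qquad K=|S|,\qquad M=\sum_tP_t(\mathcal V\setminus S).$$
We call $M$ the *missing mass*, after Good (1953).

**Definition 3.3.** For $\mu>0$, a *$\mu$-sequence* is a sequence of models, each with its own vocabulary and length, such that $K/m\to1$ and $M/\sqrt m\to\mu$ in probability for some numbers $m\to\infty$.

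## 4 Order-Blind Watermarking via Poisson Processes

### 4.1 The Dormant Race

**Core idea.** Each token has a secret waking level that does not depend on the context. It also has a clock, which advances in proportion to the probability that the token receives. Until a token first appears, its Poisson points arrive $1/\theta$ times faster than usual, but they are ignored while its clock is below its waking level. The two effects cancel exactly on average, and tokens with low levels are the ones that tend to appear.

The key consists of the following independent objects:

- a unit-rate Poisson process $\Pi_{c,v}$ on $(0,\infty)$ for each context $c$ and token $v$;
- a waking level $A_v$ for each token, equal to $0$ with probability $\theta$ and distributed as $\mathrm{Exp}(1)$ otherwise.

> **Algorithm 1 (dormant race).** Start with $U=\mathcal V$ and $\Lambda\equiv0$. At step $t$, with $c=Y_{<t}$:
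>
> 1. For $v\notin U$, let $F(v)=\min\Pi_{c,v}$.
> 2. For $v\in U$, let $F(v)=\min\{x\in\theta\Pi_{c,v}:\Lambda(v)+x\ge A_v\}$. If $\theta=0$, let $F(v)=A_v-\Lambda(v)$ instead.
> 3. Let $\xi_t=\min_vF(v)/P_t(v)$, and emit the minimizer $Y_t$.
> 4. Add $\xi_tP_t(v)$ to $\Lambda(v)$ for all $v\in U$, then remove $Y_t$ from $U$.

At the excluded endpoint $\theta=1$, every token is always awake and this is the sampler of Liu et al.

**Proposition 4.1.** Algorithm 1 is unbiased. The variables $\xi_t$ are i.i.d. $\mathrm{Exp}(1)$ and independent of the text.

### 4.2 Detection

Let $b=\theta/(1-\theta)$. Score tokens and sets of tokens by
$$G_v=1-A_v-b\,\mathbf 1\{A_v>0\},\qquad T(S')=\sum_{v\in S'}G_v.$$
The $G_v$ are i.i.d. with mean $0$ and variance $\sigma_\theta^2$. The detector flags a text with token set $S'$ if $T(S')$ exceeds the $(1-\alpha)$-quantile of a sum of $|S'|$ such variables. It has level $\alpha$ and uses neither the model nor the prompt.

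Let $\lambda_v$ be the sum of $P_t(v)$ up to and including the first appearance of $v$, or over all $t$ if $v\notin S$.

**Theorem 4.2 (every model, every edit).** We have $\mathbf E\,T(S)=\mathbf EM$. Let $S'$ be obtained from the text by any procedure without access to the key. Given the text and $S'$, the score $T(S')$ has mean
$$\Delta=|S'\cap S|-\sum_{v\in S'}\lambda_v$$
and variance at most $(1+b^2)|S'|-\Delta$.

Reordering therefore costs nothing. Removing a token from the set lowers the mean by at most $1$, and adding a new token $v$ lowers it by $\lambda_v$.

**Theorem 4.3 (power).** Along every $\mu$-sequence, $T(S)/(\sigma_\theta\sqrt K)$ converges in law to $\mathcal N(\mu/\sigma_\theta,1)$. The power converges to $\Phi(\mu/\sigma_\theta-z_\alpha)$.

The proofs are in Appendix A.

**Examples.** If each step is a fair choice between two tokens never offered before, then $K=n$ and $M=n/2$. One bit of entropy per token gives an expected $z$-score of $\sqrt n/(2\sigma_\theta)$. For an i.i.d. source, $\mathbf EM=\sum_vnP(v)(1-P(v))^n$. This is essentially the expected number of tokens that occur exactly once.

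## 5 Speculative Sampling with the Dormant Race

At the start of each call, the drafter copies the clocks of the verified prefix. It then runs Algorithm 1 with the draft model and the same key. Further drafts may be added in any way, for instance from later Poisson points as in Liu et al.

**Theorem 5.1.** For $0<\theta<1$, all models, all $B$ and all $L$,
$$\mathbf ER\le\frac{3-2\theta}{\theta}\,\mathbf E\sum_t\rho(P_t,Q_t).$$
In particular, the dormant race has overhead $6/\theta-4$.

The proof is in Appendix B. Within a call, the drafter's clocks drift away from the target's. At $\theta=0$, an error in the winner's clock changes $\xi_t$ and spreads to the other clocks. For $\theta>0$, the race always ends at a Poisson point that both parties know. A small clock error then rarely changes which point wins, and otherwise has no effect.

**At a glance.**

| $\theta$ | $3/4$ | $1/2$ | $1/4$ | $0$ |
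|---|---|---|---|---|
| Fraction $1/\sigma_\theta$ of the minimax $z$-score | $0.55$ | $0.82$ | $0.96$ | $1$ |
| Rejection factor in Theorem 5.1 | $2$ | $4$ | $10$ | unbounded |

## 6 The Optimal Trade-off

**Theorem 6.1.** Fix $\mu$ and $\alpha$. For each vocabulary and length, take any unbiased online sampler and any order-blind detector of level $\alpha$.

(a) Along some $\mu$-sequence, the limit superior of the power is at most $\Phi(\mu-z_\alpha)$.

(b) If the samplers have overhead $C$ with $B$ drafts, this bound improves to
$$\Phi(\mu-z_\alpha)-\frac{c}{(BC)^2},$$
where $c>0$ depends only on $\mu$ and $\alpha$.

The proof is in Appendix C. An optimal sampler must time the first use of a word by the probability that the word has accumulated, and a slightly inaccurate drafter cannot predict that moment. Blurring it by $1/C$ restores predictability and costs $1/C^2$ in variance.

Define the *worst-case power* as the infimum, over $\mu$-sequences, of the limit inferior of the power.

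**Corollary 6.2.** The best worst-case power of an unbiased online sampler with an order-blind detector is $\Phi(\mu-z_\alpha)$. With overhead $C$ and a fixed number of drafts, it is $\Phi(\mu-z_\alpha)-\Theta(C^{-2})$ as $C\to\infty$.

*Proof.* The upper bounds are Theorem 6.1. For the lower bounds, use Theorem 4.3 with $\theta=0$ and with $\theta=6/(C+4)$. For $C>2$, the latter has overhead $C$ by Theorem 5.1, and $\sigma_\theta^2=1+36/((C+4)(C-2))$. ∎

### Concluding Remarks and Limitations

An exact, drafter-invariant sampler can place its watermark in the choice of words alone. The missing mass sets the strength that can be guaranteed, and speculation costs a second-order amount.

Optimality is in the minimax sense, and other scores can do better on particular models. The hard models are long and mostly deterministic, and Theorem 6.1(b) concerns long lookahead. We have not determined the constant in $\Theta(C^{-2})$ or the true dependence on $B$. Unbiasedness holds for one response. Responses that share a key are dependent (compare Wu et al., 2024), and an attacker who collects many may learn the favored tokens. We report no experiments.

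## Appendix A: Exactness and Detection

### A.1 The Waking Level

**Lemma A.1.** Let $\Omega,E$ be i.i.d. $\mathrm{Exp}(1)$. Put $A=(\Omega-bE)_+$ and $G=1-A-b\mathbf 1\{A>0\}$.

(a) $A$ has the law of a waking level. The difference $\Omega-A$ is independent of $A$ and exponential with mean $\theta$.

(b) $\mathbf E[G\mid\Omega]=1-\Omega$ and $\mathrm{Var}(G\mid\Omega)=b^2(1-e^{-\Omega/b})$. Hence $\mathbf EG=0$ and $\mathrm{Var}\,G=1+b^2/(1+b)=\sigma_\theta^2$.

(c) For $z\ge0$, given $\Omega>z$, the law of $A$ has density at most $1-\theta$ on $(0,\infty)$.

*Proof.* For $\theta=0$ we have $A=\Omega$, the conditional variance is zero, and the claims are immediate. Let $\theta>0$.

The minimum $\Omega-A=\min(\Omega,bE)$ is exponential with mean $b/(1+b)=\theta$. It is independent of which variable is smaller and of the excess of the larger. Since $\mathbf P(\Omega<bE)=\theta$, part (a) follows.

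Next,
$$G-1+\Omega=\min(\Omega,bE)-b\mathbf 1\{bE<\Omega\}.\tag{2}$$
Integrating this and its square over $E$ gives (b).

For (c), the density at $a>0$ is $(1-\theta)e^{-a}e^{-(z-a)_+/\theta}e^{z}\le1-\theta$. ∎

### A.2 Proof of Proposition 4.1

Let $\mathcal H_t=\sigma(Y_s,\xi_s:s\le t)$. Write $U_t$ for the set of unseen tokens before step $t$, and $\Lambda_t$ for the clocks after step $t$.

**Lemma A.2.** Given $\mathcal H_t$, the levels $A_v$ are independent. If $v\in U_{t+1}$, then $A_v$ has the law of $A$ given $\Omega>\Lambda_t(v)$. Otherwise it has the law of $A$ given $\Omega=\Lambda_t(v)$. The variables $F(v)$ of step $t+1$ are conditionally i.i.d. $\mathrm{Exp}(1)$.

*Proof.* The description of the levels holds at $t=0$. Assume it at $t$. The history is determined by the levels and the processes of shorter contexts, so the processes used at step $t+1$ are independent of the history and the levels.

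For a seen token, $F(v)$ is thus a fresh $\mathrm{Exp}(1)$ variable. For an unseen token with clock $z$, $F(v)$ is $(A_v-z)_+$ plus an independent exponential of mean $\theta$. By Lemma A.1(a), this is also the law of $\Omega-z$ given $A$ and $\Omega>z$. Hence $(A_v,F(v))$ has the law of $(A,\Omega-z)$ given $\Omega>z$. In particular $F(v)\sim\mathrm{Exp}(1)$, and the pairs are independent across tokens.

Observing $(Y_{t+1},\xi_{t+1})=(y,s)$ means observing $F(y)=sP_{t+1}(y)$ and $F(v)>sP_{t+1}(v)$ for $v\ne y$. This conditions each pair separately, which gives the description at $t+1$. ∎

In a race of independent exponentials with rates $P_t(v)$, the winner has law $P_t$ and the winning time is an independent $\mathrm{Exp}(1)$ variable. Applying this given $\mathcal H_{t-1}$ proves Proposition 4.1. ∎

### A.3 Proof of Theorem 4.2

Write $\Lambda_v=\Lambda_n(v)$. By Lemmas A.1 and A.2, given $\mathcal H_n$ the scores are independent, with means $\mathbf 1\{v\in S\}-\Lambda_v$. Their variances are at most $b^2$ for $v\in S$ and at most $1+b^2$ for $v\notin S$.

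Moreover, $\sum_{v\in S'}\Lambda_v=\sum_t\xi_tw_t$ with $w_t=P_t(S'\cap U_t)\le1$. Given the text and $S'$, this sum has mean $\sum_tw_t=\sum_{v\in S'}\lambda_v$ and variance $\sum_tw_t^2\le|S'\cap S|-\Delta$. The law of total variance gives the stated bound.

Finally, $\mathbf EK=\mathbf E\sum_tP_t(U_t)=\mathbf E\sum_v\lambda_v$. Therefore $\mathbf E\,T(S)=\mathbf E\sum_{v\notin S}\lambda_v=\mathbf EM$. ∎

### A.4 Proof of Theorem 4.3

We use the martingale central limit theorem (Hall and Heyde, 1980). If the conditional variances of a martingale difference array sum to $1+o_P(1)$ and its conditional third absolute moments sum to $o_P(1)$, then its row sums converge in law to $\mathcal N(0,1)$.

Put $u_t=P_t(U_t)$. Stop the martingale $\sum_t(\mathbf 1\{Y_t\in U_t\}-u_t)$ when $\sum_tu_t$ first exceeds $2m$. Its variance is at most $2m+1$. Since $K/m\to1$, the stop occurs with vanishing probability, and $\sum_tu_t/m\to1$.

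For a function $g$ with $|g|\le1$, let
$$W(g)=\sum_{v\in S}g(\Lambda_v)-\sum_{v\in\mathcal V}\int_0^{\Lambda_v}g .$$
This is the final value of a martingale. Indeed, an unseen token with clock $z$ and probability $p$ contributes $p\int_0^\infty e^{-s}g(z+ps)\,ds$ to the expected increment of each sum.

The increments are bounded by $\mathbf 1\{Y_t\in U_t\}+\xi_tu_t$, so their conditional second and third absolute moments are $O(u_t)$. For $g=1$, the conditional variance is exactly $u_t(1-u_t)+u_t^2=u_t$. Hence $W(g)=O_P(\sqrt m)$ and $W(1)/\sqrt m\Rightarrow\mathcal N(0,1)$.

Given the text, $\sum_{v\notin S}\Lambda_v$ has mean $M$ and variance at most $M$. Thus
$$\frac1{\sqrt m}\sum_{v\in S}(1-\Lambda_v)=\frac1{\sqrt m}\Big(W(1)+\sum_{v\notin S}\Lambda_v\Big)\Rightarrow\mathcal N(\mu,1).\tag{3}$$
This settles $\theta=0$.

For $\theta>0$, it remains to add $\sum_{v\in S}(G_v-1+\Lambda_v)$. Given $\mathcal H_n$, its terms are independent and centered, with uniformly bounded third moments by (2). Taking $g(x)=e^{-x/b}$ shows that
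$$\sum_{v\in S}\big((1+b)e^{-\Lambda_v/b}-b\big)=O_P(\sqrt m).$$
By Lemma A.1(b), the conditional variance of the added sum, divided by $m$, therefore tends to $b^2/(1+b)=\sigma_\theta^2-1$. By Lyapunov's theorem, the added sum divided by $\sqrt m$ is asymptotically $\mathcal N(0,\sigma_\theta^2-1)$ given $\mathcal H_n$, hence asymptotically independent of (3).

So $T(S)/\sqrt m\Rightarrow\mathcal N(\mu,\sigma_\theta^2)$. The detector's threshold is $(z_\alpha+o_P(1))\sigma_\theta\sqrt m$, which gives the power. ∎

## Appendix B: Proof of Theorem 5.1

We define bad steps without reference to where calls begin, and show that every rejected call contains one.

**Bad steps.** At step $t$, abbreviate $p=P_t$, $q=Q_t$, $y=Y_t$, $\xi=\xi_t$, $r=r_y$ and $\rho_t=\rho(p,q)$. The *points* of $v$ are $\theta\Pi_{c,v}$ if $v\in U_t$, and $\Pi_{c,v}$ otherwise.

An *overtake* occurs if $q(y)=0$, or if some $v$ has a point in $(\xi p(v),\xi rq(v)]$.

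Start with $d^+=d^-=0$. After each step without an overtake, add $\xi(rq(v)-p(v))_+$ to $d^+(v)$ and $\xi(p(v)-rq(v))_+$ to $d^-(v)$. Let $d=d^++d^-$.

An *ambiguity* occurs at step $t$ if some $v\in U_t$ with $A_v>0$ has a point $x\le\xi p(v)$ such that
$$-d^-_{t-1}(v)<A_v-\Lambda_{t-1}(v)-x\le d^+_{t-1}(v).\tag{4}$$
A step is *bad* if it has an overtake or an ambiguity.

**Rejected calls contain bad steps.** Suppose the drafter has followed the text so far, and its clocks satisfy $-d^-\le\Lambda'-\Lambda\le d^+$ on $U_t$. This holds at the start of a call. Suppose also that step $t$ is not bad.

With no ambiguity, both parties ignore the same points of each $v$ up to $\xi p(v)$. With no overtake, there are no further points up to $\xi rq(v)$. So the drafter's race is won by the same point of $y$, at time $\xi r$. Its clock errors change by $\xi(rq(v)-p(v))$, which preserves the hypothesis.

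By induction, a call without a bad step is not rejected. Calls occupy disjoint sets of steps, so $R$ is at most the number of bad steps.

**Overtakes.** Given the levels, $\xi$ is a stopping time for the race. The points beyond the positions $\xi p(v)$ are therefore fresh Poisson processes, and the target never uses them. We may thus add the overtake indicators to $\mathcal H_t$ without affecting Lemma A.2. This makes $d^\pm$ adapted.

The overtake intervals have total length $\xi a_y$, and the rates lie between $1$ and $1/\theta$. Hence
$$e^{-\xi a_y/\theta}\le\mathbf P(\text{no overtake}\mid\mathcal H_{t-1},y,\xi)\le e^{-\xi a_y}.\tag{5}$$
The lower bound gives
$$\mathbf P(\text{overtake}\mid\mathcal H_{t-1})\le\sum_yp(y)\frac{a_y}{\theta+a_y}\le\frac{\rho_t}{\theta}.\tag{6}$$

**Growth of the clock errors.** Let $m_y=p(y)/(1+a_y)$. Then $\sum_ym_y=1-\rho_t$, and $m_y\le\min(p(y),q(y))$ because $1+a_y\ge r_y$. Also $\sum_v|r_yq(v)-p(v)|=2a_y+1-r_y$.

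By the upper bound in (5), the conditional expected increase of $\sum_vd(v)$ is at most
$$\sum_yp(y)\frac{2a_y+1-r_y}{(1+a_y)^2}=\sum_y\Big[\frac{m_y}{p(y)}\big(p(y)-m_y\big)+\frac{m_y}{q(y)}\big(q(y)-m_y\big)\Big]\le2\rho_t,\tag{7}$$
where the sums run over $y$ with $p(y)q(y)>0$.

**Ambiguities.** For a Poisson process $\Pi$ of rate $1/\theta$, the Mecke formula (Last and Penrose, 2017) states that $\mathbf E\sum_{x\in\Pi}g(x,\Pi\setminus\{x\})=\theta^{-1}\int\mathbf Eg(x,\Pi)\,dx$ for $g\ge0$.

Condition on $\mathcal H_{t-1}$ and fix $v\in U_t$ with $p(v)>0$. The race reaches position $x$ of $v$ with probability $e^{-x/p(v)}$. Given this, $A_v$ has the law of $A$ given $\Omega>\Lambda_{t-1}(v)+x$. By Lemma A.1(c), the event that $A_v>0$ and (4) holds then has probability at most $(1-\theta)d_{t-1}(v)$. Integrating over $x$ and summing over $v$ gives
$$\mathbf P(\text{ambiguity}\mid\mathcal H_{t-1})\le\frac{1-\theta}{\theta}\sum_{v\in U_t}p(v)\,d_{t-1}(v).$$

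The last sum is the conditional expectation of $d_{t-1}(Y_t)\mathbf 1\{Y_t\in U_t\}$. Each token is new at most once, so these variables add up to at most $\sum_vd_n(v)$. By (6) and (7),
$$\mathbf ER\le\Big(\frac1\theta+\frac{2(1-\theta)}\theta\Big)\mathbf E\sum_t\rho_t .$$
The overhead follows from (1). ∎

## Appendix C: Proof of Theorem 6.1

### C.1 A Random Model

Fix $\ell\ge8$ and $0<\delta\le1/5$, and let the even integer $m$ tend to infinity. The vocabulary consists of a filler and $m^3$ words. The text has $m$ segments of $\lceil\ell/\delta\rceil+1$ steps each. Segment $j$ has these independent parameters:

- uniform words $v_j$ and $v_j'$;
- a rate $p_j=\delta\gamma_j$, with $\gamma_j$ uniform on $[1,2]$;
- a horizon $H_j$, uniform on $[0,\ell]$ with probability $\pi$ and zero otherwise.

In each of the first $h_j=\lfloor H_j/p_j\rfloor$ steps, provided the segment has no word yet, the model emits $v_j$ with probability $p_j$. If the segment has no word before its last step, that step is $v_j'$. All other tokens are fillers. Let $Z_j$ be the segment's single word.

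Put $\nu=\mathbf E[p_jh_j(1-p_j)^{h_j}\mid H_j>0]$ and choose $\pi=\mu/(\nu\sqrt m)$. With probability tending to one, the $2m$ words are distinct. Then $K=m+1$, and $M$ is the sum of $p_jh_j$ over the segments in which $v_j$ is not emitted. That sum has mean $\mu\sqrt m$ and variance $O(\sqrt m)$. Thus
$$K/m\to1,\qquad M/\sqrt m\to\mu\qquad\text{in probability.}\tag{8}$$

Let $X=\min(p_1J,\ell)$, where $J\ge1$ is geometric with parameter $p_1$. As $\delta\to0$, $X$ converges in law to $\min(\mathrm{Exp}(1),\ell)$, and $\ell\nu\to\int_0^\ell xe^{-x}dx$. Given $I\in(\mu^2,2\mu^2)$, we can therefore choose $\ell$ and then $\delta$ so that
$$I_0:=\frac{\mu^2\,\mathbf E(X-1)^2}{(\ell\nu)^2}<I,\qquad(\ell\nu)^2\le2,\qquad\mathbf P(1\le X\le2)>0.23 .$$

### C.2 What Unbiasedness Forces

Let $\mathcal F_j$ be generated by the key and the parameters of the first $j$ segments. Write $\mathbf E_j$ and $\mathbf P_j$ for conditioning on $\mathcal F_{j-1}$.

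Consider running segment $j$ with horizon $\ell$. Let $X_j=ip_j$ if the sampler would emit $v_j$ at one of the offered steps $i$, and let $X_j=\ell$ otherwise. This is determined by $\mathcal F_{j-1}$, $v_j$ and $\gamma_j$. Since the sampler is online, $v_j$ is actually emitted precisely when $X_j\le H_j$, almost surely. Given $\mathcal F_{j-1}$, $v_j$ and $\gamma_j$, this has probability $\pi(1-X_j/\ell)$.

**Lemma C.1.** Suppose $|\varphi(x)|\le\text{const}\cdot(\ell-x)$ on $[0,\ell]$. For $m'\in\{m/2,m\}$,
$$\frac1{m'}\sum_{j\le m'}\mathbf E_j\varphi(X_j)\to\mathbf E\varphi(X)\quad\text{in probability.}$$

*Proof.* Let $O_j=\varphi(X_j)/(\pi(1-X_j/\ell))$ if $X_j\le H_j$, and $O_j=0$ otherwise. Then $\mathbf E_jO_j=\mathbf E_j\varphi(X_j)$ and $\mathbf EO_j^2=O(\sqrt m)$. By orthogonality of martingale differences, the average of $O_j-\mathbf E_jO_j$ tends to zero.

Each $O_j$ is also a function of the parameters and tokens of segment $j$. By unbiasedness, these are i.i.d. across segments, with a law that does not depend on the sampler. So the $O_j$ are i.i.d. with mean $\mathbf E\varphi(X)$, and Chebyshev's inequality finishes the proof. ∎

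### C.3 The Information in the Words

Given $\mathcal F_{j-1}$, the density of $Z_j$ relative to the uniform law is
$$\psi_j(v)=1-\frac\pi\ell\big(\mathbf E_j[X_j\mid v_j=v]-\mathbf E_jX_j\big).$$
Let $\chi_j^2$ be the uniform average of $(\psi_j-1)^2$, and put
$$\kappa=\pi^2/\ell^2,\qquad c_j=\kappa\,\mathbf E_j(X_j-1)^2,\qquad s_j=\mathbf E_j\mathrm{Var}(X_j\mid\mathcal F_{j-1},v_j).$$
The law of total variance gives
$$c_j-\chi_j^2\ge\kappa s_j\ge0.\tag{9}$$
Lemma C.1 with $\varphi(x)=(\ell-1)^2-(x-1)^2$ gives $\sum_{j\le m}c_j\to I_0$ and $\sum_{j\le m/2}c_j\to I_0/2$ in probability.

Let $y_j=\sum_{i\le j}\log\psi_i(Z_i)$. Under the probability measure $e^{-y_m}\,d\mathbf P$, the $Z_j$ are i.i.d. uniform and independent of the key, whose law is unchanged. They determine the multiset of tokens, so the detector flags with probability at most $\alpha$ under this measure.

Put $y^*=\mu z_\alpha-\mu^2/2$ and $\phi(y)=(1-e^{y^*-y})_+$. Then
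$$\text{power}\le\alpha e^{y^*}+\mathbf E\big[\mathbf 1\{\text{flag}\}(1-e^{y^*-y_m})\big]\le\alpha e^{y^*}+\mathbf E\,\phi(y_m).\tag{10}$$

### C.4 Proof of Part (a)

We compare with a Gaussian experiment by Lindeberg's replacement method. Dong et al. (2022) obtain a similar Gaussian limit for composed privacy guarantees.

Let $u(y,\tau)=\mathbf E\,\phi(y+\tau/2+\sqrt\tau N)$, with $N$ standard normal. Then $0\le u\le1$. Since $\phi'+\phi''$ is the unit mass at $y^*$,
$$u_\tau=\tfrac12(u_y+u_{yy})=\frac{1}{2\sqrt\tau}\,\Phi'\Big(\frac{y^*-y-\tau/2}{\sqrt\tau}\Big)>0 .$$
Direct integration gives $\alpha e^{y^*}+u(0,\mu^2)=\Phi(\mu-z_\alpha)$.

Let $\tau_j=I-\sum_{i\le j}c_i$, which is predictable. Stop just before it falls below $(I-I_0)/2$. The stop occurs with vanishing probability, and until then the derivatives of $u$ of each fixed order are bounded.

Since $\psi_j=1+O(m^{-1/2})$, the increment $y_j-y_{j-1}$ has conditional mean $\chi_j^2/2+O(m^{-3/2})$ and conditional second moment $\chi_j^2+O(m^{-3/2})$. Also $c_j=O(1/m)$. Taylor's formula yields
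$$\mathbf E_j\,u(y_j,\tau_j)-u(y_{j-1},\tau_{j-1})=-(c_j-\chi_j^2)\,u_\tau(y_{j-1},\tau_{j-1})+O(m^{-3/2}).$$
Sum up to the stop, and use (9), (10) and $\phi(y)\le u(y,\tau)$. This gives
$$\text{power}\le\alpha e^{y^*}+u(0,I)-\mathbf E\sum_j\kappa s_j\,u_\tau(y_{j-1},\tau_{j-1})+o(1).\tag{11}$$

The power in (11) is averaged over the random model. By (8) and Markov's inequality, a fraction $1-o(1)$ of the models satisfy (8) individually, with a common vanishing tolerance. One of them has power at most the average plus $o(1)$. Drop the nonnegative sum in (11), let $I\downarrow\mu^2$, and take a diagonal sequence. This proves (a).

### C.5 Proof of Part (b)

Let $D=\lceil400C\rceil$ and $\eta=1/(80BD)$. Split $[1,2]$ into $D$ equal cells. The draft model keeps $v_j,v_j',h_j$ and rounds $\gamma_j$ down to the left end of its cell.

At a step where $v_j$ is offered, the total variation is at most $p_j/D$. The expected sum of $p_j$ over these steps is the probability of emitting $v_j$, which is at most $\pi$. Therefore
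$$\mathbf ER\le Cm\pi/D.\tag{12}$$

Let $\mathcal R_j$ be the event that a rejection occurs in segment $j$. We claim that
$$\mathbf P_j(\mathcal R_j)\ge\frac\pi5\Big(\mathbf P_j(1\le X_j\le2)-4\eta BD-\frac{s_j}{\eta^2}\Big).\tag{13}$$

Fix $\mathcal F_{j-1}$, $v_j$, $v_j'$ and all later parameters. Fix also an integer value of $h_j$ in $[\ell/(4\delta),\,\ell/(2\delta)-1]$. There are at least $\ell/(5\delta)$ such values, and each has probability at least $\pi\delta/\ell$ given any $\gamma_j$.

The proposals in force when segment $j$ begins depend on $\gamma_j$ only through its cell. Over all cells, they name at most $BD$ steps for the segment's word.

If $1\le X_j\le2$, the word is emitted at step $i=X_j/(\delta\gamma_j)$, where $1/(2\delta)\le i\le2/\delta\le h_j$. A rejection occurs unless $i$ is a named step. Let $\bar x=\mathbf E_j[X_j\mid v_j]$. For each named $i\ge1/(2\delta)$, the set $\{\gamma:|\delta i\gamma-\bar x|\le\eta\}$ has length at most $4\eta$. By Chebyshev's inequality, the set of $\gamma$ with $|X_j-\bar x|>\eta$ has measure at most $\mathrm{Var}(X_j\mid\mathcal F_{j-1},v_j)/\eta^2$. Removing these sets and averaging proves (13).

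By (12) and Markov's inequality, with probability at least $1/2$,
$$\frac2m\sum_{j\le m/2}\mathbf P_j(\mathcal R_j)\le\frac{4C\pi}D\le\frac\pi{100}.$$
Combine this with (13) and Lemma C.1 for $\varphi=\mathbf 1_{[1,2]}$. Since $0.23-0.05-0.05>0.1$, with probability at least $1/2-o(1)$,
$$\sum_{j\le m/2}\kappa s_j\ge\frac{\kappa m\eta^2}{20}\ge\frac{\mu^2\eta^2}{40}.$$

It remains to bound $u_\tau$ from below. The stopped process $y_j$ has total drift at most $I/2+o(1)$ in absolute value, and martingale variance at most $I+o(1)$. By Doob's inequality, $\max_j|y_j|\le3\mu+\mu^2$ with probability at least $3/4$ for large $m$. With probability tending to one, $\tau_j\in[\mu^2/2,2\mu^2]$ for all $j\le m/2$.

On this compact range, $u_\tau\ge c'>0$, where $c'$ depends only on $\mu$ and $\alpha$. The expectation in (11) is therefore at least $c'\mu^2\eta^2/160-o(1)$. This bound is of order $(BC)^{-2}$ and does not depend on $I$, $\ell$ or $\delta$. The diagonal argument of C.4 now proves (b). ∎
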